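# On Subgame Perfect Equilibria in Quantitative Games with Maximal Waiting Time Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based multiplayer games on finite graphs with positive integer weights, where each player wants to visit his goal set again and again, and pays the longest time he ever waits for it. These games cover quantitative reachability and Büchi objectives, and request-response objectives with one pair per player. We prove that every such game has a pure subgame perfect equilibrium with finite memory. With unit weights and a fixed number of players, one can be built in polynomial time. Prescribing which players pay a finite cost is much harder, even with unit weights: it may require infinite memory with two players, and whether it can be done is undecidable with five.

## 1 Introduction

*General framework.* A system made of several components with their own interests can be modeled as a non zero-sum game on a graph, and its stable behaviors as equilibria. Brihaye, Bruyère and De Pril [4] studied such games when each player wants to reach a goal as soon as possible. They asked whether an equilibrium exists, and whether any equilibrium can be replaced by a finite-memory one that satisfies the same players. At the end of their paper they propose two further directions: subgame perfect equilibria, and Büchi or request-response objectives.

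*From one visit to repeated visits.* We follow both directions at once. A reactive system serves its clients forever, and a basic measure of its quality is the worst response time. We therefore charge each player the supremum, over all suffixes of the play, of the reachability cost of [4].

This changes the nature of the subgames. In a reachability game, a history matters only through its last vertex and the goals already visited. Here it also matters how long each player has been waiting, and how long he has waited in the past. A player close to his past record cares about every step, whereas a player far below it does not. A subgame perfect equilibrium (SPE) must be an equilibrium for all values of these unbounded quantities. A finite-memory one must achieve this without storing them.

*Related work.* Finite-memory Nash equilibria can be derived from zero-sum games for many cost functions [8, 16], but the threats used there need not be credible. SPEs exist for qualitative $\omega$-regular objectives [21] and for continuous costs [12]. The closest results to ours concern quantitative reachability games. These have SPEs [5], even with finite memory [7], and the existence of an SPE with costs below given bounds is PSPACE-complete [6]. With finitely many $\omega$-regular payoffs, SPEs may fail to exist [20] and the constrained existence problem is EXPTIME-complete [9]. Undecidability is known for energy objectives [3]. Waiting times in zero-sum games are studied in [10, 13].

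Our costs have infinite range and are neither continuous nor prefix-independent. After a bounded rescaling they give upper semicontinuous payoffs. Such payoffs guarantee approximate SPEs [18], but not exact ones [15, Example 35]. To our knowledge, the existence of an SPE in our games was not known, even with infinite memory.

*Our contribution.* The main result is that every game with maximal waiting time costs and positive integer weights has a finite-memory SPE (Theorem 3). For unit weights and a fixed number of players, the construction takes polynomial time. Existence persists when some players have qualitative Büchi objectives (Corollary 13). This extends both the existence theorem of [7] and the Büchi case of [21].

The second question of [4] has a negative answer for these SPEs, already with two players and unit weights (Theorem 14). With five players and unit weights, it is undecidable whether some SPE gives a finite cost to exactly a given set of players, or cost $0$ to a given player (Theorem 15).

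Several ideas come from earlier work. Describing equilibrium plays by thresholds on vertices, and testing a threat against infinitely many deviations, follows [2, 6, 11]. Keeping a safe move at each vertex while thresholds are tightened is in the spirit of [14, 21]. The induction on players with large records is modeled on Rackoff's argument [19]; a related induction appears in [13]. Storing counters as phase differences is inspired by [1]. The main new step is Lemma 6. It shows that thresholds may be computed from plays of bounded size only, without ever running out of plays.

*Organization of the paper.* Section 2 defines the games and the problems. Section 3 proves the existence theorem. Section 4 deals with equilibria of a given type. Section 5 shows that existence fails in three nearby models.

## 2 Preliminaries

### 2.1 Definitions

An *arena* consists of a set $\Pi$ of $n$ players, a finite directed graph $(V,E)$ in which every vertex has a successor, a partition $(V_i)_{i\in\Pi}$ of $V$, and an initial vertex $v_0$. Player $i$ *owns* the vertices of $V_i$. A *history* is a finite path from $v_0$. A *play* is an infinite path $\rho=\rho_0\rho_1\dots$ from any vertex, and $\rho_{\ge p}$ is its suffix from position $p$. If $\rho$ starts at the last vertex of a history $h$, then $h\cdot\rho$ is the play obtained by gluing them at that vertex.

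**Definition 1.** A *waiting game* is an arena with, for each player $i$, a goal set $F_i\subseteq V$ and a weight function $w_i:E\to\mathbb N_{>0}$. Let $\mathrm{Wait}_i(\rho)$ be the total $w_i$-weight of $\rho$ up to its first visit to $F_i$, or $\infty$ if there is none. Player $i$ wants to minimize
$$\mathrm{Cost}_i(\rho)=\sup_{p\ge0}\ \mathrm{Wait}_i(\rho_{\ge p}).$$

We write $W$ for the largest weight. With *unit weights* ($W=1$), the cost is the supremum of the numbers of consecutive vertices outside $F_i$. Player $i$ *wins* a play if it visits $F_i$ infinitely often, and *loses* it otherwise. A lost play has infinite cost.

Strategies are pure. A *strategy profile* $\sigma$ maps each history to a successor of its last vertex. We write $\langle\sigma\rangle_h$ for the play from the last vertex of $h$ in which everybody follows $\sigma$ after $h$. The *outcome* of $\sigma$ is $\langle\sigma\rangle_{v_0}$. An *$i$-deviation after $h$* is a play from the last vertex of $h$ in which all players other than $i$ follow $\sigma$ after $h$. The profile is a *subgame perfect equilibrium* if
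$$\mathrm{Cost}_i(h\cdot\langle\sigma\rangle_h)\le \mathrm{Cost}_i(h\cdot\rho')$$
for every history $h$, player $i$ and $i$-deviation $\rho'$ after $h$. Its *type* is the set of players whose cost for the outcome is finite.

A profile has *finite memory* if it is computed by a deterministic finite automaton that reads the history. We let each state determine the current vertex and the proposed successor. The *size* of the profile is the number of states.

A *lasso* is a play $\alpha\beta^\omega$. Its *size* is the least possible number of positions in $\alpha\beta$. We use three simple facts throughout.

- Taking a suffix does not increase the size of a lasso.
- If $\sigma$ has size at most $\mu$, every $\langle\sigma\rangle_h$ is a lasso of size at most $\mu$.
- If player $i$ wins a lasso $\rho$ of size at most $\mu$, then $\mathrm{Wait}_i(\rho)\le\mathrm{Cost}_i(\rho)\le W(\mu-1)$.

**Example 2.** Consider the two-player game with unit weights and edges
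$$v_0\to v_1\to v_2\to v_3\to v_4,\qquad v_2\to v_5\to v_6\to v_7,$$
together with self-loops on $v_1,v_4,v_6,v_7$. Player 2 owns $v_2$ and player 1 owns the rest. Let $F_1=\{v_5,v_7\}$ and $F_2=\{v_0,v_4,v_5,v_7\}$. After the history $v_0v_1^mv_2$, the continuation $v_3v_4^\omega$ gives costs $(\infty,\,m+2)$. The continuation $v_5v_6^kv_7^\omega$ gives costs $(\max\{m+2,k\},\,\max\{m+1,k\})$. Thus the preferences of both players depend on the exact value of $m$.

The first two problems below are those of [4], transposed to our setting.

**Problem 1.** Does every waiting game have an SPE, and one with finite memory?

**Problem 2.** Given an SPE, is there a finite-memory SPE of the same type?

**Problem 3.** Can one decide whether there is an SPE of a given type?

### 2.2 Reachability and Request-Response Objectives

A *request-response pair* consists of a set of request vertices and a set of response vertices. A request is answered by the first response at the same or a later position. The *maximal response time* of a play is the supremum of the weights between the requests and their answers. It is infinite if some request is never answered.

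Suppose each player has one such pair. Add to the vertices one bit per player, telling whether he has an unanswered request, and let $F_i$ be the set where the bit of player $i$ is off. Then $\mathrm{Cost}_i$ is his maximal response time. The quantitative reachability objective of [4] is obtained with a bit that is on until the goal is first visited. In both cases we get a waiting game with at most $2^n|V|$ vertices, whose histories correspond exactly to the original ones.

## 3 Existence of a Finite-Memory Subgame Perfect Equilibrium

This section solves Problem 1.

**Theorem 3.** *Every waiting game has a finite-memory SPE, and one can be computed. With unit weights there is one of size at most $(56\,n|V|^6)^{(6n+4)^n}$, and for fixed $n$ it can be computed in polynomial time.*

Here is the idea. Suppose the past record of a player exceeds all the finite waiting times that a profile can produce. To keep him from deviating, it is enough that he cannot turn a lost play into a won one, and that he cannot win with an earlier next visit to his goal. This condition does not mention his record. The remaining players have small records, which can be stored in the vertices.

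We first solve games with these two kinds of players (Proposition 4). We then choose the meaning of "small" by induction on the number of players with small records (Proposition 12).

### 3.1 Auxiliary Games

An *auxiliary game* is an arena with $N$ vertices and two kinds of players.

- An *impatient player* $i$ has a goal set $F_i$ and positive integer weights bounded by $W$. We put $\kappa_i(\rho)=\mathrm{Wait}_i(\rho)$ if he wins $\rho$, and $\kappa_i(\rho)=\infty$ otherwise.
- A *record player* $i$ has a labeling $\ell_i:V\to\mathbb N\cup\{\infty\}$ that never decreases along an edge. We let $\kappa_i(\rho)$ be the largest label on $\rho$. It is the same for all suffixes of $\rho$.

A profile $\sigma$ is an *equilibrium* if $\kappa_i(\langle\sigma\rangle_h)\le\kappa_i(\rho')$ for every history $h$, player $i$ and $i$-deviation $\rho'$ after $h$. Only the order of the labels matters, so we may assume that they lie in $\{0,\dots,N-1\}$. Define
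$$a_0=WN,\qquad a_{r+1}=W(a_r+N),\qquad b=a_N+N.$$
For $W=1$ this gives $b=N(N+2)$.

**Proposition 4.** *Every auxiliary game has an equilibrium of size at most $(nN+1)b$.*

We write $\kappa(\rho)$ for $\kappa_i(\rho)$, where $i$ owns $\rho_0$. A *requirement* $d$ gives a value in $\{0,\dots,Wb\}\cup\{\infty\}$ to each vertex of an impatient player, and a value in $\{0,\dots,N-1\}$ to each vertex of a record player. We attach the following notions to $d$.

- A play $\rho$ is *$d$-consistent* if $\kappa(\rho_{\ge p})\le d(\rho_p)$ for all $p$.
- $Q_d(u)$ is the set of $d$-consistent lassos from $u$ of size at most $b$. It shrinks when $d$ decreases.
- A successor $u$ of $v$ is *$d$-safe* if $\kappa(v\rho)\le d(v)$ for all $\rho\in Q_d(u)$.
- $D$ is the set of vertices $v$ of impatient players with $d(v)<\infty$. The owner of such a vertex wins every $d$-consistent play through it.

Let $C$ be a simple cycle. For $v\in C$, let $C_v$ be the play that goes around $C$ forever from $v$. The vertex $v$ is *$d$-starved* on $C$ if $v\in D$ and $C$ avoids the goal set of its owner. The cycle is *$d$-tolerable* if $\kappa(C_v)\le d(v)$ for every $v\in C$ that is not $d$-starved.

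**Definition 5.** A requirement $d$ is *sound* if the following hold.

- **(S1)** From every vertex there is a $d$-consistent lasso of size at most $N$.
- **(S2)** Every vertex has a $d$-safe successor.
- **(S3)** One can choose a successor $f(v)$ of each $v\in D$ so that:
  - **(a)** the owner of $v$ wins every lasso of $Q_d(f(v))$;
  - **(b)** every $d$-tolerable simple cycle with a $d$-starved vertex has a $d$-starved vertex $v$ whose successor on the cycle is not $f(v)$.

The largest requirement is sound, because all plays are consistent with it and $D$ is empty. We will lower it as far as soundness allows.

The difficulty is to preserve (S1). Safety only concerns lassos of size at most $b$, so following safe successors forever may starve a player whose requirement is large. The next lemma uses $f$ at such vertices. It separates large values from small ones by a gap in the range of $d$.

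For a map $g$ that chooses a successor of each vertex, let $g^v$ be the lasso $v\,g(v)\,g(g(v))\dots$. It has size at most $N$, and all its suffixes are of the form $g^u$.

**Lemma 6.** *Let $d$ be sound and let $s$ choose a $d$-safe successor of each vertex. There is a successor map $g$ such that all lassos $g^v$ are $d$-consistent, and $g(v)=s(v)$ unless $v\in D$ and $d(v)>WN$.*

*Proof.* The $N+1$ intervals $(a_r,a_{r+1}]$, $0\le r\le N$, are disjoint. One of them contains no value $d(v)$ with $v\in D$. Let $a$ be its left endpoint, so that $WN\le a$ and $a+N\le b$. Call $v\in D$ *high* if $d(v)>a$. In that case $d(v)>W(a+N)$. Put $g=f$ on high vertices and $g=s$ elsewhere. Then:
$$\text{if }\rho\in Q_d(g(v))\text{ has size less than }a+N,\text{ then }v\rho\in Q_d(v).\tag{1}$$
If $v$ is not high, this follows from safety. If $v$ is high, its owner wins $v\rho$ by (S3a), so $\kappa(v\rho)\le W(a+N)<d(v)$.

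Let $C$ be a cycle of $g$, and let $v\in C$ be owned by $i$. We check that $\kappa(C_v)\le d(v)$ unless $v$ is high and starved. We may assume $d(v)<\infty$.

- If $i$ is a record player, his labels are constant on $C$. So $\kappa(C_v)=\ell_i(v)$, which is at most $d(v)$ by (S1).
- If $v$ is high and not starved, then $\kappa(C_v)\le WN<d(v)$.
- Suppose that $v\in D$ is not high. Follow $g$ from $v$ for $a$ edges and continue with a lasso given by (S1). Applying (1) $a$ times shows that this play is $d$-consistent. It therefore reaches $F_i$ with weight at most $d(v)\le a$. As weights are at least $1$, this happens within the first $a$ edges, where the play agrees with $C_v$. Hence $v$ is not starved and $\kappa(C_v)\le d(v)$.

So $C$ is $d$-tolerable and follows $f$ at all its starved vertices. By (S3b) it has no starved vertex, and the plays $C_v$ are $d$-consistent. The other lassos $g^v$ are then $d$-consistent by (1). ∎

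Until the end of this subsection, $d$ is a sound requirement that is *minimal* for the pointwise order. The next three lemmas provide the threats. The first one says that an impatient player cannot gain time.

**Lemma 7.** *If $v\in D$ and $u$ is a successor of $v$, then $\kappa(v\rho)\ge d(v)$ for some $\rho\in Q_d(u)$.*

*Proof.* Suppose not. Since $Q_d(u)\neq\emptyset$, we have $d(v)\ge1$. Let $d'$ be obtained by decreasing $d(v)$ by one. We show that $d'$ is sound, which contradicts minimality.

Choose $d$-safe successors $s$ with $s(v)=u$. They are also $d'$-safe, which gives (S2). Property (S3) is inherited, since $D$ is unchanged and $d'$-tolerable cycles are $d$-tolerable.

For (S1), take $g$ from Lemma 6. It suffices to show $\kappa(g^v)<d(v)$. If $d(v)\le WN$, then $g(v)=u$ and this holds by assumption. Otherwise, $\kappa(g^v)$ is finite by $d$-consistency, so it is at most $WN<d(v)$. ∎

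We next deal with a player who deviates infinitely often. An *$i$-exit* of a play $\rho$ at position $p$ is a successor $u\ne\rho_{p+1}$ of $\rho_p$, where $\rho_p\in V_i$. For an impatient player $i$, the exit is *late* if $\rho_0\dots\rho_p$ meets $F_i$, and *early* otherwise.

Fix an impatient player $i$. For $X,Z\subseteq V$, let $\Phi(X,Z)$ be the set of vertices $u$ for which some $\rho\in Q_d(u)$ is lost by $i$, has all its late $i$-exits in $X$, and has all its early $i$-exits in $Z$. This operator is monotone. Put $X_0=\emptyset$, and let $X_{k+1}$ be the greatest fixed point of $Z\mapsto\Phi(X_k,Z)$. The sets $X_k$ increase to a limit $X^i$.

**Lemma 8.** *Let $i$ be an impatient player.*

1. *Every successor of a vertex of $V_i\setminus D$ lies in $X^i$.*
2. *If $u\notin X^i$, then $i$ wins every lasso of $Q_d(u)$.*

*Proof.* Let $U=V\setminus X^i$. The sets $Z_0=V$, $Z_{r+1}=\Phi(X^i,Z_r)$ decrease to $X^i$. The *rank* of $u\in U$ is the least $r$ with $u\notin Z_r$. The definition of $\Phi$ gives:

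> **(2)** If $u\in U$ and $i$ loses $\rho\in Q_d(u)$, then $\rho$ has a late $i$-exit in $U$, or an early $i$-exit in $U$ of smaller rank than $u$.

Let $\Delta$ be the set of vertices of $V_i\setminus D$ with a successor in $U$. Put $d'=Wb$ on $\Delta$ and $d'=d$ elsewhere. A lasso as in (2) passes through $V_i\cap(D\cup\Delta)$, so it is not $d'$-consistent. Therefore:

> **(3)** For $u\in U$, player $i$ wins every lasso of $Q_{d'}(u)$.

We prove that $d'$ is sound. Minimality then gives $\Delta=\emptyset$, which is the first statement, and (3) becomes the second.

For $v\in\Delta$, let $f(v)$ be a successor of $v$ in $U$ of least rank. We claim:

> **(4)** Let $C$ be a simple cycle that avoids $F_i$ and whose plays $C_v$ are $d$-consistent. If $C$ follows $f$ at all its vertices in $\Delta$, then it has no vertex in $\Delta$.

Otherwise, choose $v\in C\cap\Delta$ with $f(v)$ of least rank. The lasso $C_{f(v)}$ is lost by $i$ and has no late exit. By (2), some $v'\in C\cap V_i$ has a successor in $U$ of smaller rank than $f(v)$. Since $C_{v'}$ is $d$-consistent and lost by $i$, we have $v'\notin D$. Hence $v'\in\Delta$, which contradicts the choice of $v$.

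*(S3).* Part (a) follows from (3) on $\Delta$ and is inherited on $D$. For (b), let $C$ be $d'$-tolerable with a $d'$-starved vertex. It is $d$-tolerable, because $d'\le d$ and $d=\infty$ on $\Delta$. If it has a $d$-starved vertex, we use (S3b) for $d$. If not, its plays are $d$-consistent, it meets $\Delta$, and it avoids $F_i$. By (4), it departs from $f$ at a vertex of $\Delta$, and this vertex is $d'$-starved.

*(S2).* Put $s=f$ on $\Delta$ and choose $d$-safe successors elsewhere. These successors are $d'$-safe by (3). They are also $d$-safe, since $d=\infty$ on $\Delta$.

*(S1).* Apply Lemma 6 to $d$ and $s$. The resulting map $g$ equals $f$ on $\Delta$. By (4), a cycle of $g$ that meets $\Delta$ also meets $F_i$. As $WN\le Wb$, the lasso $g^v$ is $d'$-consistent whenever $v$ lies on a cycle of $g$. The same follows for all $v$ by induction on the distance to the cycle, using $d'$-safety on $\Delta$ and $d'=d$ elsewhere. ∎

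Now fix a record player $i$ and an integer $c\ge0$. Put $Y^c_0=\{u:\ell_i(u)\ge c\}$. Obtain $Y^c_{k+1}$ from $Y^c_k$ by adding each $u$ for which some $\rho\in Q_d(u)$ has $\kappa_i(\rho)\ge c$ and all its $i$-exits in $Y^c_k$. Let $Y^c=\bigcup_kY^c_k$. Then $V=Y^0\supseteq Y^1\supseteq\dots\supseteq Y^N=\emptyset$.

**Lemma 9.** *Let $i$ be a record player. Every successor of a vertex $v\in V_i$ lies in $Y^{d(v)}$.*

*Proof.* Suppose not. Let $c$ be the largest integer for which the set
$$\Delta=\{v\in V_i : d(v)\ge c\text{ and }v\text{ has a successor outside }Y^c\}$$
is nonempty. Then $c\ge1$. Put $d'=c-1$ on $\Delta$ and $d'=d$ elsewhere.

Let $u\notin Y^c$ and $\rho\in Q_d(u)$. If $\kappa_i(\rho)\ge c+1$, then $d\ge c+1$ at every vertex of $V_i$ on $\rho$. By the choice of $c$, all $i$-exits of $\rho$ lie in $Y^{c+1}$. This gives $u\in Y^{c+1}\subseteq Y^c$, which is false. So $\kappa_i(\rho)\le c$. If $\kappa_i(\rho)=c$, then $\rho$ has an $i$-exit outside $Y^c$. It therefore meets $\Delta$ and is not $d'$-consistent.

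Hence, at a vertex of $\Delta$, any successor outside $Y^c$ is both $d$-safe and $d'$-safe. Let $s$ choose such successors on $\Delta$ and $d$-safe successors elsewhere. This gives (S2) for $d'$, and (S3) is inherited.

Take $g$ from Lemma 6. If $v\in\Delta$ lies on a cycle of $g$, then $\kappa(g^v)=\ell_i(g(v))<c$, since $g(v)\notin Y^c_0$. So the plays around the cycles of $g$ are $d'$-consistent. As in Lemma 8, all $g^v$ are then $d'$-consistent by induction on the distance to the cycle. Thus $d'$ is sound, which contradicts minimality. ∎

We can now assemble the equilibrium.

*Proof (of Proposition 4).* For each player $i$ and vertex $u$, choose a threat $\pi_{i,u}\in Q_d(u)$, using the sets defined above for player $i$.

- If $i$ is impatient and $u\in X^i$, let $k(u)$ be the least $k$ with $u\in X_k$. Take a lasso witnessing $u\in\Phi(X_{k(u)-1},X_{k(u)})$.
- If $i$ is impatient and $u\notin X^i$, take a lasso of $Q_d(u)$ that maximizes $\mathrm{Wait}_i$.
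- If $i$ is a record player, let $c(u)$ be the largest $c$ with $u\in Y^c$, and let $k(u)$ be the least $k$ with $u\in Y^{c(u)}_k$. If $k(u)\ge1$, take a lasso witnessing this membership. Otherwise take any lasso of $Q_d(u)$.

The profile $\sigma$ starts by following a fixed lasso of $Q_d(v_0)$. Whenever a player $i$ leaves the current lasso by moving to $u$, it switches to $\pi_{i,u}$. Its states are the suffixes of at most $nN+1$ lassos, so its size is at most $(nN+1)b$.

Fix a history $h$. The play $\rho=\langle\sigma\rangle_h$ is $d$-consistent. Let $\rho'\ne\rho$ be an $i$-deviation after $h$, and let $(v_1,u_1),(v_2,u_2),\dots$ be the finite or infinite list of edges at which it disobeys $\sigma$. Then $v_1$ lies on $\rho$, and $u_{t+1}$ is an $i$-exit of $\pi_{i,u_t}$.

*Case 1: $i$ is a record player.* By Lemma 9, $c(u_1)\ge d(v_1)\ge\kappa_i(\rho)$. If $k(u_t)\ge1$ and $u_{t+1}$ exists, then either $c(u_{t+1})>c(u_t)$, or $c(u_{t+1})=c(u_t)$ and $k(u_{t+1})<k(u_t)$. This cannot go on forever. So there is a first $t$ such that $k(u_t)=0$ or $u_t$ ends the list. If $k(u_t)=0$, then $\ell_i(u_t)\ge c(u_t)$. Otherwise $\rho'$ ends with $\pi_{i,u_t}$. In both cases
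$$\kappa_i(\rho')\ge c(u_t)\ge c(u_1)\ge\kappa_i(\rho).$$

*Case 2: $i$ is impatient and some $u_t$ lies in $X^i$.* Then all later ones lie in $X^i$, and from there on $k(u_t)$ never increases. It decreases whenever $F_i$ is visited between $u_t$ and $v_{t+1}$, both included. If the list is infinite, $F_i$ is thus visited finitely often. If it is finite, $\rho'$ ends with a lasso lost by $i$. So $\kappa_i(\rho')=\infty$.

*Case 3: $i$ is impatient and no $u_t$ lies in $X^i$.* By Lemma 8, every $v_t$ lies in $D$. In particular $i$ wins $\rho$. Let $\rho^0=\rho$, and let $\rho^t$ follow $\rho'$ up to $u_t$ and then follow $\pi_{i,u_t}$. The plays $\rho^{t-1}$ and $\rho^t$ separate at $v_t$. From that position, $\mathrm{Wait}_i$ is at most $d(v_t)$ on $\rho^{t-1}$ by consistency. It is at least $d(v_t)$ on $\rho^t$ by Lemmas 7 and 8 and the choice of $\pi_{i,u_t}$. Hence $\mathrm{Wait}_i(\rho^{t-1})\le\mathrm{Wait}_i(\rho^t)$.

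If $\rho'$ avoids $F_i$, then $\kappa_i(\rho')=\infty$. Otherwise some $\rho^t$ agrees with $\rho'$ up to its first visit to $F_i$, and
$$\kappa_i(\rho')\ge\mathrm{Wait}_i(\rho^t)\ge\mathrm{Wait}_i(\rho)=\kappa_i(\rho).\qquad∎$$

**Remark 10.** The construction is effective. Start from the largest requirement. Whenever the conclusion of Lemma 7, 8 or 9 fails, its proof gives a smaller sound requirement. This happens at most $N(Wb+1)$ times. The proof of Proposition 4 uses minimality only through these three conclusions.

For $W=1$ and fixed $n$, this takes polynomial time. Every test asks for a lasso $\rho\in Q_d(u)$ with a given value of $\kappa_i$ and with exits in given sets. Guess $\rho$ vertex by vertex, together with the vector $(\kappa_j(\rho_{\ge p}))_{j\in\Pi}$. Remember the length so far, whether $F_i$ has been met, and the vertex and vector at which the cycle starts. The vectors can be checked locally:

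- a finite entry of an impatient player stays finite, equals $0$ on his goal set, and otherwise drops by one at the next step;
- an infinite entry stays infinite, and the cycle avoids the corresponding goal set;
- the entry of a record player is constant and equals his label on the cycle.

Consistency and the conditions on exits are local too. So each test is a reachability problem in a graph of size $(2N)^{O(n)}$.

### 3.2 From Auxiliary Games to Waiting Games

We return to a waiting game. For each player $i$ we define a *clock* $x_i(h)$ and a *record* $m_i(h)$. Both are $0$ at the history $v_0$. Along an edge $(v,v')$, let $y=0$ if $v\in F_i$, and $y=x_i+w_i(v,v')$ otherwise. The record becomes $\max\{m_i,y\}$. The clock becomes $0$ if $v'\in F_i$, and $y$ otherwise. Then $x_i\le m_i$, and
$$\mathrm{Cost}_i(h\cdot\rho)=\max\{\,m_i(h),\ x_i(h)+\mathrm{Wait}_i(\rho),\ \mathrm{Cost}_i(\rho)\,\}.\tag{5}$$

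Let $L\subseteq\Pi$. An *$L$-equilibrium after $h$* is a profile $\sigma$ on the histories extending $h$ such that, for each such history $h'$ and each $i$-deviation $\rho'$ after $h'$:

- if $i\notin L$, then $\mathrm{Cost}_i(h'\cdot\langle\sigma\rangle_{h'})\le\mathrm{Cost}_i(h'\cdot\rho')$;
- if $i\in L$, then $\kappa_i(\langle\sigma\rangle_{h'})\le\kappa_i(\rho')$, with $\kappa_i$ defined as for an impatient player.

An $\emptyset$-equilibrium after $v_0$ is an SPE. By (5), the notion depends on $h$ only through its *$L$-configuration*, which consists of its last vertex and the values $x_i(h),m_i(h)$ for $i\notin L$.

**Lemma 11.** *Let $j\notin L$, and let $\sigma$ be an $(L\cup\{j\})$-equilibrium after $h$ of size at most $\mu$. If $m_j(h)\ge W\mu$, then $\sigma$ is an $L$-equilibrium after $h$.*

*Proof.* Let $h'$ extend $h$, let $\rho=\langle\sigma\rangle_{h'}$, and let $\rho'$ be a $j$-deviation after $h'$. If $j$ loses $\rho'$, its cost is infinite. Otherwise $\kappa_j(\rho)\le\kappa_j(\rho')<\infty$. Then $j$ wins $\rho$ and $\mathrm{Wait}_j(\rho)\le\mathrm{Wait}_j(\rho')$. Moreover $\mathrm{Cost}_j(\rho)\le W\mu\le m_j(h')$. By (5), the deviation is not profitable. ∎

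**Proposition 12.** *For each $k\le n$ there is a number $\mu_k$ such that, for every $L$ with $|\Pi\setminus L|=k$ and every history $h$, there is an $L$-equilibrium after $h$ of size at most $\mu_k$.*

*Proof.* The case $k=0$ is Proposition 4. Let $k\ge1$ and $\theta=W\mu_{k-1}$. Call an $L$-configuration *outer* if one of its records is at least $\theta$, and *inner* otherwise. By induction and Lemma 11, each outer configuration $\gamma$ has an $L$-equilibrium $\sigma^\gamma$ of size at most $\mu_{k-1}$. So we may assume that the configuration of $h$ is inner.

We build an auxiliary game that starts at this configuration. Its vertices include the reachable inner configurations, of which there are at most $|V|\theta^{2k}$. At most $|V|^2\theta^{2k}$ outer configurations $\gamma$ are one step away from them. We replace each such $\gamma$ by a fresh copy of the lasso that $\sigma^\gamma$ produces from $\gamma$, in which every vertex has a single successor. Edges, owners, weights and goal sets are inherited. The number of vertices is at most
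$$N_k=2|V|^2\theta^{2k+1}.$$

The players of $L$ are impatient, and each $i\notin L$ is a record player. His label is $m_i$ on an inner configuration. On the copy attached to $\gamma$, it is the cost (5) that he pays when that lasso is played from $\gamma$. Labels never decrease along edges. On every play of the auxiliary game, his largest label is his cost in the waiting game.

Take an equilibrium of this game from Proposition 4. Let $\sigma$ follow it until an outer configuration $\gamma$ is first reached, and follow $\sigma^\gamma$ from then on. The equilibrium conditions hold once $\gamma$ has been reached.

Consider an earlier history $h'$ and an $i$-deviation $\rho'$ after it. If $\rho'$ stays among inner configurations, it is a deviation in the auxiliary game, so it is not profitable. Otherwise, let $\rho''$ follow $\rho'$ up to its first outer configuration $\gamma$ and then follow $\sigma^\gamma$. Since $\sigma^\gamma$ is an $L$-equilibrium, $\rho''$ is at least as good for $i$ as $\rho'$. For $i\in L$, this uses that adding a common prefix preserves a weak inequality between values of $\kappa_i$. Finally, $\rho''$ is a deviation in the auxiliary game, so it is no better for $i$ than $\langle\sigma\rangle_{h'}$.

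Thus $\sigma$ is an $L$-equilibrium. Its size is at most $\mu_k=(nN_k+1)b_k+N_k$, where $b_k$ is the value of $b$ for $N_k$ vertices. This bound is at least $\mu_{k-1}$, so it also covers outer configurations. ∎

*Proof (of Theorem 3).* Apply Proposition 12 with $L=\emptyset$ and $h=v_0$. For $W=1$ we have $b\le3N^2$. Hence $\mu_0\le6n|V|^3$ and
$$\mu_k\le7nN_k^3=56\,n|V|^6\,\mu_{k-1}^{\,6k+3}.$$
By induction, $\mu_k\le(56\,n|V|^6)^{(6n+4)^k}$. The construction is effective by Remark 10. For $W=1$ and fixed $n$, it solves polynomially many auxiliary games of polynomial size. ∎

**Corollary 13.** *Consider a finite arena with positive integer weights in which each player has one of the following objectives: maximal waiting time, maximal response time for one request-response pair, quantitative reachability, or a qualitative Büchi condition. Then there is a finite-memory SPE.*

*Proof.* Use the encoding of Section 2.2, and apply Proposition 12 with $L$ the set of qualitative players. In an $L$-equilibrium, no player of $L$ can turn a lost play into a won one. ∎

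## 4 Equilibria of a Given Type

### 4.1 Finite Memory Does Not Preserve Types

The answer to Problem 2 is negative.

**Theorem 14.** *The two-player unit-weight game of Example 2 has an SPE of type $\{2\}$, but no finite-memory SPE of that type.*

*Proof.* Let player 1 always leave $v_1$ at once, and let player 2 always move to $v_3$. After a history $v_0v_1^mv_2v_5v_6^k$, let player 1 leave $v_6$ exactly when $k\ge m+2$. This is optimal for him, since his cost is already at least $m+2$. At $v_2$, both moves then cost player 2 exactly $m+2$. Before $v_5$ is reached, player 1 pays $\infty$ whatever he does. So this profile is an SPE, and its type is $\{2\}$.

Now consider an SPE of size $\mu$. After $v_0v_1^\mu v_2v_5$, player 1 can secure a finite cost. The play therefore reaches $v_7$, and it does so after at most $\mu$ visits to $v_6$. Player 2 then pays $\mu+1$, against $\mu+2$ through $v_3$. So he moves to $v_5$ after $v_0v_1^\mu v_2$. Player 1 can thus obtain a finite cost from $v_0$, and he belongs to the type. ∎

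### 4.2 Undecidability

The answer to Problem 3 is negative as well.

**Theorem 15.** *For five-player waiting games with unit weights, it is undecidable whether there is an SPE of a given type. It is also undecidable whether there is an SPE in which a given player pays $0$.*

We use deterministic two-counter machines started with both counters at zero. A step reads the control state and which counters are zero. It changes the state and adds $-1$, $0$ or $1$ to each counter, never decrementing a zero counter. The halting state repeats forever without changing the counters. By adding control states, we ensure that every second step leaves both counters unchanged.

A machine is *bounded* if its counters stay bounded. This property is undecidable. Indeed, an unbounded machine does not halt, and a bounded one can be simulated until a configuration repeats. So deciding boundedness would decide halting, which is impossible [17].

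We first encode runs by infinite words over $\{0,1\}^3$, seen as three *tracks* numbered $0,1,2$. On each track, a *pulse* is a maximal block of 1s and a *gap* is a maximal block of 0s. A *round* runs from the start of a pulse of track 0 until just before the next one, or forever if there is none. Rounds are numbered from $0$. A word is a *schedule* if it satisfies three conditions.

1. Its first letter is $(1,1,1)$, and all pulses of track 0 have length 2.
2. On each of tracks 1 and 2, exactly one pulse starts in every finite round, and at most one starts in an infinite round.
3. Run the control of the machine, one step per round, reading counter $j$ as zero exactly when a pulse of track $j$ starts at the first position of the round. If the step of round $t$ adds $\delta_j(t)$ to counter $j$, then a pulse of track $j$ starting in round $t$ has length $2+\delta_j(t)$.

These are safety conditions that a finite automaton can check, and schedules exist (take a single infinite round). So we can compute a finite graph $H$ without dead ends, with an initial vertex and vertex labels in $\{0,1\}^3$, whose infinite paths from the initial vertex spell exactly the schedules.

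For $m\ge1$, a schedule is *$m$-regular* if all gaps of track 0 have length at most $m$, and on each track the lengths of the finite gaps form a non-decreasing sequence of numbers at least $m$.

**Lemma 16.** *The machine is bounded if and only if there is an $m$-regular schedule for some $m\ge1$.*

*Proof.* In an $m$-regular schedule, all gaps of track 0 have length $m$, so all rounds have length $m+2$. For $j\in\{1,2\}$, let $o_j(t)\in\{0,\dots,m+1\}$ be the position within round $t$ at which the pulse of track $j$ starts. Let $e_j(t)$ be the length of the gap after this pulse. Then $o_j(0)=0$ and
$$o_j(t+1)=o_j(t)+\delta_j(t)+(e_j(t)-m).$$
Suppose $e_j(t)>m$ for some $t$. The same then holds for all later $t$. So $o_j$ never decreases again, and it increases at every second step. This is impossible. Hence all gaps have length $m$, and by induction $o_j(t)$ is the value of counter $j$ after $t$ steps. So the machine is bounded.

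Conversely, suppose that the counters never exceed some $m\ge1$. Give all gaps length $m$, and give the pulses the lengths dictated by the run. The same equation shows that this word is an $m$-regular schedule. ∎

In the game below, a player $R$ chooses $m$, and a player $A$ then spells a schedule. The cost of $A$ enforces the upper bound in the definition of regularity. The records of three players $B_0,B_1,B_2$ enforce the lower bounds.

*Proof (of Theorem 15).* The game has two parts. Sinks carry a self-loop, and the owner of a vertex with one successor is irrelevant.

*The prelude.* At $v_0$, player $R$ moves to a sink $\mathit{out}$ or to $p_1$. Both $v_0$ and $\mathit{out}$ lie in all goal sets except $F_R$. There is a cycle $p_1p_2p_3$, which $R$ may leave by moving from $p_2$ to $p_4$. At $p_4$, player $A$ moves either to the initial vertex of $H$, or through $p_5$ to a sink $\mathit{quit}$. The vertices $p_1,\dots,p_5$ lie in no goal set, and $\mathit{quit}$ lies in $F_A$ only.

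If $p_4$ is reached after $m$ visits to $p_1$, then $A$ and each $B_j$ have spent $3m$ consecutive vertices outside their goal sets. Quitting costs $3m+1$ to $A$ and $\infty$ to the others.

*The simulation.* At a vertex $q$ of $H$, player $A$ chooses an edge $(q,q')$ of $H$ and moves to a vertex of that name. There $R$ may move to $(q,q',\mathit{go})$, which leads to $q'$. If track $j$ carries $0$ at $q$ and $1$ at $q'$, he may instead *challenge* by moving to $(q,q',j)$.

The vertex $q$ and all these vertices with first component $q$ lie in $F_R$. They lie in $F_{B_j}$ exactly when track $j$ carries $1$ at $q$, and in $F_A$ exactly when track $0$ does. Each letter of a schedule thus lasts three vertices.

At $(q,q',j)$, player $B_j$ has two moves. The *fast* move goes to a sink $\top$ that lies in all goal sets. The *slow* move goes to a vertex in all goal sets except $F_{B_j}$, and then to a sink $\bot$ in all goal sets except $F_A$.

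Player $R$ has a finite cost exactly when the simulation is entered. It follows that $v_0\,\mathit{out}^\omega$ is the only play from $v_0$ of type $\Pi\setminus\{R\}$. It is also the only one in which $B_0$ pays $0$. We show that it is the outcome of an SPE if and only if the machine is unbounded.

Suppose that an edge chosen by $A$ ends a gap of length $e$ on track $j$. Let $e^*$ be the maximum of $m$ and the lengths of the earlier gaps on this track. Call the edge *premature for $j$* if $e<e^*$. After a challenge on track $j$, player $B_j$ pays $\max\{3e^*,3e\}$ with the fast move and $\max\{3e^*,3e+1\}$ with the slow one. So he is indifferent if the edge is premature for $j$, and he strictly prefers the fast move otherwise.

*The machine is bounded.* Take an $m$-regular schedule and any SPE. Consider the history that reaches $p_4$ after $m$ visits to $p_1$. Player $A$ can enter the simulation and spell this schedule. No edge is premature, so any challenge ends in $\top$. With or without a challenge, $A$ pays $3m$. Hence he does not quit after this history. Player $R$ can therefore obtain a finite cost from $v_0$, and the outcome is not $v_0\,\mathit{out}^\omega$.

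*The machine is unbounded.* Define a profile as follows.

- Player $B_j$ moves slowly exactly when the challenged edge is premature for $j$.
- Player $R$ moves from $v_0$ to $\mathit{out}$ and from $p_2$ to $p_4$. He challenges exactly when the edge is premature for some $j$, and then picks the least such $j$.
- Player $A$ quits at $p_4$. After every history in the simulation, he plays a best response to the other strategies.

This strategy of $A$ exists because costs are well ordered. After each history he has an optimal play. He follows one, and selects a new one only when the history leaves it.

Each $B_j$ has at most one choice in a play, and he makes it optimally. The cost of $R$ is fixed once the simulation is entered. Before that, it is infinite whatever he does, since $A$ quits.

It remains to check the choice of $A$ at $p_4$. If he enters the simulation and picks a premature edge, the play ends in $\bot$ and he pays $\infty$. If he never picks one, he spells a schedule whose finite gaps have non-decreasing lengths at least $m$ on each track. By Lemma 16 this schedule is not $m$-regular, so track 0 has a gap longer than $m$. He then pays at least $3m+3$. Quitting is thus optimal, and the profile is an SPE with outcome $v_0\,\mathit{out}^\omega$. ∎

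## 5 Variants of the Model

Theorem 3 depends both on taking the supremum of the waiting times and on the positivity of the weights. This follows by adapting the example of Solan and Vieille [20].

**Proposition 17.** *There is a two-player game without an SPE in each of the following variants:*

1. *the cost is the limit superior of the waiting times;*
2. *the cost is their long-run average;*
3. *the cost is as in Definition 1, but zero weights are allowed.*

*Proof.* Take a cycle $u_1u_2$ starting at $u_1$, where player $i$ owns $u_i$ and may leave it for a separate cycle $C_i$ of length 3. The set $F_1$ consists of $u_1$, $u_2$, two vertices of $C_1$ and one vertex of $C_2$. The set $F_2$ consists of all of $C_1$ and two vertices of $C_2$. Weights are $1$, except that in the third variant the edges out of $u_1$ and $u_2$ have weight $0$. The cost profiles are:

| | nobody leaves | player 1 leaves | player 2 leaves |
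|---|---|---|---|
| variants 1 and 3 | $(0,\infty)$ | $(1,0)$ | $(2,1)$ |
| variant 2 | $(0,\infty)$ | $(1/3,0)$ | $(1,1/3)$ |

In an SPE, somebody eventually leaves after each history ending in $u_1$ or $u_2$, since otherwise player 2 would gain by leaving. From $u_1$, it must be player 1 who does so, since he can leave at once. Hence player 2 never leaves. But then player 1 gains by never leaving. ∎

## 6 Conclusion and Perspectives

In finite turn-based games with positive integer weights, players who minimize their longest waiting time always have a finite-memory SPE. With five players and unit weights, such an equilibrium can be built in polynomial time, although the existence of an SPE of a prescribed type is undecidable.

Three questions remain open. The first is the case of a player who minimizes the maximal response time over several request-response pairs. His preferences then depend on differences between clocks, and Lemma 11 no longer applies. The second is whether the memory bound of Theorem 3, which is doubly exponential in the number of players, can be improved. The third is whether Problem 3 is decidable for two, three or four players.
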